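# Charging Cycles Are Hard to Approximate Even When All Storage Devices but One Have Equal Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the scheduling of $I$ storage devices over $T$ time intervals for peak shaving, with as few switches between charging and discharging as possible. Van der Klauw, Hurink and Smit solved this problem for one device, proved it NP-hard for several, and left its approximation open. We show that, for every $\varepsilon>0$, approximation within a factor $I^{1-\varepsilon}$ or $T^{1/2-\varepsilon}$ is NP-hard in the strong sense. In our instances, all capacities are equal and all powers but one are equal. The remaining power is smaller by an arbitrarily small fixed fraction, and the initial states of charge differ. The bound holds even against schedules in which only one device switches. For equal powers and two capacities, we obtain the factor $(I+T)^{1/2-\varepsilon}$. Two algorithms show how far such bounds can go. For integer data and fixed $r$, a pseudo-polynomial algorithm comes within a factor $O(I\log T)$ of the best schedule in which at most $r$ devices switch, which matches our exponent of $I$ for this benchmark. For arbitrary instances, a polynomial time algorithm comes within a factor $22T$ of the optimum. For numbers given in binary, this exponent of $T$ is optimal unless P = NP.

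**Keywords:** electrical energy storage; peak shaving; charging cycles; hardness of approximation; approximation algorithm

## 1. Introduction

Storage can keep the flow through a cable or transformer within its limits, but the devices age as they are used. One simple measure of this aging is the number of switches between charging and discharging, two of which make a charging cycle. With several devices, many switches can be avoided by dividing the work, so that some devices absorb surpluses while others cover shortages. We ask how well this division can be computed.

Nykamp *et al.* [2] formulated the minimization of charging cycles as a mixed-integer program. Van der Klauw *et al.* [1] studied the complexity of this problem, which they call *minCC*. They gave a polynomial time algorithm for a single device and proved strong NP-hardness for many devices, even equal ones. Approximations were left for future work. Their reduction only excludes exact solutions, so it leaves room for an efficient method that is always within one percent of the optimum. We are not aware of a later inapproximability bound for *minCC*. Work on storage fleets, such as Zachary *et al.* [3] and Angeli *et al.* [4], mainly concerns the profiles that a fleet can serve. Kumar *et al.* [5] proved strong NP-hardness for problems in which the number of charging sessions matters, but their setting has jobs and a single battery.

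Our methods draw on several sources. In the paint shop problem of Epping *et al.* [6], a word has to be colored with few color changes, given how often each letter must receive each color. Bonsma *et al.* [7] proved this problem APX-hard, and Meunier and Sebő [8] studied its relation to necklace splitting. Our reductions build such a word, and devices that never need to switch check its color counts. This uses inequalities for nested groups of devices, of the kind familiar from fleet dispatch [3,4]. As in [1], frequent high peaks force devices to charge. Our first algorithm adapts the repeated halving with which Alon and Graur [9] split necklaces. The second combines a Shapley–Folkman type argument (see, e.g., [10]) with the forest structure of basic solutions, as used by Lenstra *et al.* [11].

We obtain the following results:

- We prove that approximating *minCC* within $I^{1-\varepsilon}$ or $T^{1/2-\varepsilon}$ is strongly NP-hard, even if the devices differ only in their initial states of charge and in the power of one device.
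- We prove the same for the factor $(I+T)^{1/2-\varepsilon}$ when all powers are equal, two capacities occur, and the initial states of charge may differ.
- For integer data and fixed $r$, we give a pseudo-polynomial algorithm that is within $O(I\log T)$ of the best schedule with at most $r$ switching devices. Both lower bounds already apply to $r=1$.
- We give a polynomial time $22T$-approximation for all instances, and we show that $T^{1-\varepsilon}$ is NP-hard to achieve for numbers given in binary.

Section 2 describes the model. The lower bounds are proved in Section 3, and the algorithms are developed in Section 4. Section 5 compares the two, and Section 6 discusses what remains open.

## 2. Model Description

We use the lossless model of [1]. There are $T\ge 2$ time intervals and $I$ devices. Device $i$ has a power $P_i$ and a capacity $C_i$, which we call its *ratings*. It also has an initial state of charge $SoC_{i,0}\in[0,C_i]$ and an initial mode $X_{i,0}\in\{0,1\}$, where $1$ means charging. A *schedule* specifies the energy $s_{i,t}$ that enters device $i$ in interval $t$. With $SoC_{i,t}=SoC_{i,0}+\sum_{j\le t}s_{i,j}$, it is *feasible* if

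$$A_t\le \sum_i s_{i,t}\le B_t \qquad \forall t, \tag{1}$$

$$-P_i\le s_{i,t}\le P_i \qquad \forall i,t, \tag{2}$$

$$0\le SoC_{i,t}\le C_i \qquad \forall i,t. \tag{3}$$

Here, $A_t=F_t-UB_t$ and $B_t=F_t-LB_t$, where $F_t$ is the flow through the asset without storage and $[LB_t,UB_t]$ is its permitted range. All data are rational.

The mode $X_{i,t}$ equals $1$ if $s_{i,t}>0$, equals $0$ if $s_{i,t}<0$, and equals $X_{i,t-1}$ otherwise. Problem *minCC* asks for a feasible schedule that minimizes the number of switches

$$\sum_i\sum_t |X_{i,t}-X_{i,t-1}|. \tag{4}$$

To bound the switches of device $i$, it suffices to give a $0/1$ sequence that starts with $X_{i,0}$, equals $1$ whenever the device charges, and equals $0$ whenever it discharges. Any such sequence changes at least as often as the device switches.

We write $OPT$ for the optimal value. We write $OPT_r$ for the optimal value over the feasible schedules in which at most $r$ devices switch, with $OPT_r=\infty$ if there is none. Thus, $OPT\le OPT_r\le OPT_1$ for $r\ge1$. Feasibility can be decided by a linear program (LP), so approximation algorithms only have to handle feasible instances.

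Our lower bounds also cover schedules that leave part of the peaks unshaved. The *shortfall* in interval $t$ is $v_t=\max\{0,A_t-\sum_i s_{i,t}\}$, and the shortfall of the schedule is $V=\sum_t v_t$.

## 3. Complexity Results

Both reductions start from the NP-complete problem exact cover by 3-sets [12]. Given triples $\tau_1,\dots,\tau_n\subseteq\{1,\dots,3q\}$, it asks whether $q$ of them partition this set. We may assume that

$$q\le n\le q^2/32, \tag{5}$$

and hence $q\ge 32$. Indeed, instances with $n<q$ are trivial. Adding three new elements together with their triple raises $n$ and $q$ by one without changing the answer, and doing so $n+64$ times gives the second inequality.

### 3.1. A Sequence of Levels

The idea is to pose the exact cover instance $M$ times, interleaved so that one solution serves all copies without additional switches. For a constant integer $k\ge1$, to be chosen later, put

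$$M=q^k,\qquad W=64M,\qquad H=3qM+1,\qquad L=2H.$$

We use *levels* $1,\dots,L$. To copy $a\in\{1,\dots,M\}$ and element $e\in\{1,\dots,3q\}$, we assign the level $c(a,e)=1+3q(a-1)+e$. These levels are exactly $2,\dots,H$. The *pair* of a level $c\le H$ is the two-term sequence $(c,\,L+1-c)$.

For each triple $\tau_j$ and copy $a$, a *round* consists of the pair of level $1$, followed by the three pairs of the levels $c(a,e)$ with $e\in\tau_j$. The *block* $(j,a)$ consists of $W$ repetitions of this round. We concatenate the blocks in the order

$$(1,1),\dots,(1,M),\ (2,1),\dots,(2,M),\ \dots,\ (n,1),\dots,(n,M).$$

This gives a sequence $\ell_1,\dots,\ell_{T_0}$ with $T_0=8nMW$, in which every eighth term is $L$. Let $N_\ell$ be the number of occurrences of level $\ell$. Each level receives a target: $\beta_1=\beta_L=qMW$, and $\beta_\ell=W$ otherwise. The targets add up to $R=8qMW\le T_0$.

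For a sequence $z=(z_1,\dots,z_{T_0})$ of nonnegative integers, define

$$Z_\ell=\sum_{t:\,\ell_t=\ell}z_t,\qquad D_u=\sum_{\ell\le u}(Z_\ell-\beta_\ell),\qquad \operatorname{var}(z)=\sum_{t<T_0}|z_{t+1}-z_t|.$$

**Lemma 1.** *The following statements hold.*

*(a) If an exact cover exists, then some $0/1$ sequence $z$ with at most $q$ runs of ones has $Z_\ell=\beta_\ell$ for all $\ell$.*

*(b) For every $z$ and $0\le u\le H$, we have $|D_u-(D_L-D_{L-u})|\le\operatorname{var}(z)$.*

*(c) If no exact cover exists and $\operatorname{var}(z)<M$, then $|D_u|\ge 32M$ for some $u\le H$.*

**Proof.** For (a), let $z$ be one on the blocks $(j,a)$ whose triple $\tau_j$ belongs to the cover, and zero elsewhere. The blocks of one triple are consecutive. Levels $1$ and $L$ occur $W$ times in each of the $qM$ selected blocks. Every other level occurs in exactly one selected block, and it does so $W$ times.

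For (b), note that $\beta_c=\beta_{L+1-c}$. The expression inside the absolute value is therefore $\sum_{c\le u}(Z_c-Z_{L+1-c})$. This is a sum of terms $z_t-z_{t+1}$ over disjoint pairs.

For (c), observe that $z$ changes fewer than $M$ times. Hence, there is a copy $a$ such that $z$ has a constant value $x_j$ on each block $(j,a)$. Then, $Z_{c(a,e)}=W\sum_{j:\,e\in\tau_j}x_j$ for every element $e$. If all these sums over $j$ were one, the triples with $x_j>0$ would form an exact cover. So some level $c=c(a,e)$ has $|D_c-D_{c-1}|=|Z_c-W|\ge W=64M$. One of $|D_c|$ and $|D_{c-1}|$ is then at least $32M$. □

### 3.2. One Device with a Different Power

In the first reduction, $z$ is the mode sequence of the one deviating device, and the other devices act as counters for the values $Z_\ell$. A schedule can falsify the counters by moving energy between devices. The main task is to show that each switch allows only a bounded error.

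**Theorem 2.** *Fix an integer $p\ge1$ and $0<\varepsilon<1/2$. Consider instances with $T\le I^2$ and integer data of absolute value at most $(p+1)T$, in which all capacities are equal, all initial modes are charging, one device has power $p$, and all others have power $p+1$. The initial states of charge may differ. It is NP-hard to distinguish the following cases:*

- *Some feasible schedule has at most $I^{\varepsilon}$ switches, all made by the device of power $p$.*
- *Every schedule that satisfies (2) and (3) and has shortfall at most $I^{1-\varepsilon}$ has at least $I^{1-\varepsilon}$ switches.*

**Proof.** We number the devices $0,1,\dots,L$ and call devices $1,\dots,L$ *ordinary*. For $t\le T_0$, let $\lambda_t=1$ if $\ell_t\le H$ and $\lambda_t=0$ otherwise. The instance is given by:

- $I=L+1$ and $T=2T_0$;
- $P_0=p$, and $P_i=p+1$ for $i\ge1$;
- $C_i=C:=(p+1)T$ and $X_{i,0}=1$ for all $i$;
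- $SoC_{i,0}=C-h_i$, where $h_0=p(R+T_0/2)$ and $h_i=(p+1)\big(T_0+\sum_{\ell\ge i}N_\ell\big)-p\beta_i$ for $i\ge1$;
- $A_t=(p+1)\ell_t-p\lambda_t$ for $t\le T_0$, and $A_t=(p+1)L+p$ for $t>T_0$;
- $B_t=(p+1)L+p$ for all $t$.

Since $\beta_i\le R\le T_0$, we have $0\le h_i\le C$ for all $i$.

For a $0/1$ sequence $z$, we define a reference schedule $s^z$. For $t>T_0$, every device charges at full power. For $t\le T_0$, we put

$$s^z_{0,t}=p(z_t-\lambda_t),\qquad s^z_{i,t}=\begin{cases}p+1&\text{if }1\le i<\ell_t,\\ p+1-pz_t&\text{if }i=\ell_t,\\ 0&\text{if }i>\ell_t.\end{cases}$$

This schedule satisfies (2), and its flows add up to exactly $A_t$ in every interval. Because $\sum_t\lambda_t=T_0/2$, the totals per device are

$$\sum_t s^z_{0,t}=h_0+pD_L,\qquad \sum_t s^z_{i,t}=h_i-p(Z_i-\beta_i)\quad(i\ge1). \tag{6}$$

First, assume that an exact cover exists, and take $z$ from Lemma 1(a). By (6), every device ends exactly full. The ordinary devices never discharge, so they satisfy (3) and do not switch. Device $0$ has state of charge $C-pT_0$ at time $T_0$ and moves by at most $p$ per interval. Its state of charge therefore stays in $[C-2pT_0,C]\subseteq[0,C]$. Its flows agree with the mode $z_t$ for $t\le T_0$ and with the mode $1$ afterwards. Thus, $s^z$ is feasible and has at most $2q+2$ switches.

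Now, assume that no exact cover exists. Suppose that a schedule $s$ satisfies (2) and (3), has shortfall $V\le M$, and has $G<M$ switches. Put $z_t=X_{0,t}$ for $t\le T_0$. Then, $\operatorname{var}(z)\le G$ and

$$p(z_t-1)\le s_{0,t}\le pz_t. \tag{7}$$

We begin by bounding the energy $g_t$ that the ordinary devices discharge in an interval $t\le T_0$. If $m\ge1$ of them are in discharging mode in an interval of level $L$, the shortfall there is at least $m(p+1)-p\ge m$. Consider the maximal runs within $1,\dots,T_0$ during which an ordinary device is in discharging mode. Each run begins with a switch, so there are at most $G$ runs. Counted with multiplicity, they contain at most $V$ intervals of level $L$. A run with $b$ such intervals has length at most $8b+7$. Hence,

$$\sum_{t\le T_0}g_t\le(p+1)(8V+7G)\le p(16V+14G). \tag{8}$$

Put $g_t=0$ for $t>T_0$. Let $U$ be either a set $\{0\}\cup\{u+1,\dots,L\}$ with $0\le u\le H$, or a set $\{u+1,\dots,L\}$ with $H\le u\le L$. We claim that

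$$\sum_{i\in U}s_{i,t}\ \ge\ \sum_{i\in U}s^z_{i,t}-v_t-g_t\qquad\forall t. \tag{9}$$

*Case 1: $t>T_0$ or $\ell_t>u$.* Every device $i\notin U$ has $s_{i,t}\le s^z_{i,t}$. For devices $1,\dots,u$, and for all devices when $t>T_0$, this is because $s^z$ uses their full power. If $0\notin U$ and $t\le T_0$, then $\ell_t>H$, so $s^z_{0,t}=pz_t$ and (7) applies. The claim now follows from $\sum_i s_{i,t}\ge A_t-v_t=\sum_i s^z_{i,t}-v_t$.

*Case 2: $t\le T_0$ and $\ell_t\le u$.* The ordinary devices in $U$ are idle in $s^z$, and their total flow in $s$ is at least $-g_t$. If $0\in U$, then $\ell_t\le H$, so $s^z_{0,t}=p(z_t-1)\le s_{0,t}$. This proves the claim.

We sum (9) over all $t$. By (3), the left side is at most $\sum_{i\in U}h_i$. Put $E=17V+14G$. Using (6) and (8), the two types of sets give

$$D_u\le E\quad(0\le u\le H),\qquad D_L-D_u\ge-E\quad(H\le u\le L).$$

For $u\le H$, Lemma 1(b) then yields $D_u\ge D_L-D_{L-u}-G\ge-E-G$. Thus, $|D_u|\le17V+15G<32M$ for all $u\le H$, contradicting Lemma 1(c). So every schedule that satisfies (2) and (3) and has shortfall at most $M$ has at least $M$ switches.

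It remains to choose $k$. We have $I=6qM+3$, so $q^{k+1}\le I\le q^{k+2}$. By (5), $T=1024nM^2\le32q^2M^2\le I^2$. For $k=\lceil2/\varepsilon\rceil$, we get $2q+2\le q^2\le I^{\varepsilon}$ and $M\ge I^{k/(k+2)}\ge I^{1-\varepsilon}$. As $k$ is constant, the construction takes polynomial time. □

### 3.3. Devices with Equal Power

The previous proof uses the difference in power to single out one device. If all powers are equal, any device can take its role. We therefore let $z$ count the discharging devices, and we limit its sum by means of many small devices.

**Theorem 3.** *Fix $0<\varepsilon<1/4$. Consider instances with integer data of absolute value at most $2T$, in which all powers are $1$, all initial modes are charging, and only two capacities occur. The initial states of charge may differ. It is NP-hard to distinguish the following cases:*

- *Some feasible schedule has at most $(I+T)^{\varepsilon}$ switches, all made by one device.*
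- *Every schedule that satisfies (2) and (3) and has shortfall at most $(I+T)^{1/2-\varepsilon}$ has at least $(I+T)^{1/2-\varepsilon}$ switches.*

**Proof.** All devices have power $1$ and start in charging mode. The rest of the instance is given by:

- $L+1$ *large* devices $0,\dots,L$ with capacity $C=4T_0$ and initial state of charge $C-h_i$, where $h_0=2T_0-2R$ and $h_i=2T_0+\beta_i+\sum_{\ell>i}N_\ell$ for $i\ge1$;
- $R$ *small* devices with capacity $1$, all initially empty;
- $T=3T_0$ intervals, where $A_{2t-1}=\ell_t-1$ for $t=1,\dots,T_0$;
- the lower bound $L+1$ in each of the other $2T_0$ intervals, which we call *peaks*;
- the upper bound $I$ in every interval.

Again, $0\le h_i\le C$ for all $i$.

First, assume that an exact cover exists, and take $z$ from Lemma 1(a). In interval $2t-1$, devices $1,\dots,\ell_t-1$ charge one unit, device $\ell_t$ charges $z_t$, and device $0$ discharges $z_t$. In interval $2t$, devices $1,\dots,L$ charge one unit. The last required unit goes to device $0$ if $z_t=0$, and to an unused small device if $z_t=1$. In the final $T_0$ intervals, all large devices charge one unit. All other flows are zero.

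This schedule satisfies (1) and (2), and every device ends exactly full. Only device $0$ ever discharges. It has state of charge $C-T_0$ at time $2T_0$, and it moves a total of $T_0$ units before this time and $T_0$ units after it. So it stays in $[C-2T_0,C]$. The schedule is thus feasible, and it has at most $2q$ switches.

Now, assume that no exact cover exists. Suppose that a schedule satisfies (2) and (3), has shortfall $V\le M$, and has $G<M$ switches. Let $z_t$ and $z'_t$ be the numbers of large devices in discharging mode in intervals $2t-1$ and $2t$, respectively. Then, $\operatorname{var}(z)\le G$ and $\sum_t|z_t-z_t'|\le G$. A small device releases at most one unit during each run in discharging mode. Together, the small devices therefore discharge at most $G$ units.

In interval $2t$, the net flow into the small devices is at least $z'_t-v_{2t}$. Their total capacity is $R$, so $R\ge\sum_t z'_t-V-G$. This gives

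$$D_L=\sum_t z_t-R\le2G+V. \tag{10}$$

Next, let $0\le u\le L$, and let $U$ contain all devices, small ones included, except $1,\dots,u$. Apart from shortfall and discharging by small devices, the net flow into $U$ is at least:

- $L+1-u$ in a peak;
- $\ell_t-1-u$ in an interval $2t-1$ with $\ell_t>u$;
- $-z_t$ in an interval $2t-1$ with $\ell_t\le u$.

Put $\Phi=2T_0(L+1-u)+\sum_{\ell>u}(\ell-1-u)N_\ell$. In total, $U$ receives at least $\Phi-\sum_{\ell\le u}Z_\ell-G-V$. Its initial free capacity is

$$R+h_0+\sum_{i>u}h_i=\Phi-\sum_{\ell\le u}\beta_\ell.$$

Hence, $D_u\ge-G-V$ for all $u$. For $u\le H$, Lemma 1(b) and (10) also give $D_u\le D_L-D_{L-u}+G\le4G+2V$. So $|D_u|<6M$ for all $u\le H$, contradicting Lemma 1(c).

Finally, $q^{2k}\le I+T\le33nMW\le66q^2M^2\le q^{2k+4}$. For $k=\lceil1/\varepsilon\rceil$, we obtain $2q\le(I+T)^{\varepsilon}$ and $M\ge(I+T)^{1/2-\varepsilon}$. □

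## 4. Approximate Minimization of Charging Cycles for Multiple Devices

In both reductions, the good schedule lets only one device switch. We first show that, for small integer data, such schedules cannot give a gap much larger than $I$. Subsection 4.3 then treats arbitrary instances.

### 4.1. Key Observations

Let $r$ be fixed, and let all data be integers of absolute value at most $\Delta$. Consider a set $J$ of devices with $1\le|J|\le r$ and an integer $K$ with $1\le K\le rT$.

**Definition 4.** A schedule is *relaxed* if it satisfies (1) and (2), satisfies (3) for the devices in $J$, and has at most $K$ switches, none of them outside $J$.

A device that never switches has a monotone state of charge. A convex combination of relaxed schedules is therefore feasible as soon as the devices outside $J$ satisfy (3) at time $T$. This involves fewer than $I$ quantities.

**Lemma 5.** *Suppose that some relaxed schedule is feasible. Then, in time polynomial in $I$, $T$ and $\Delta$, we can find $m\le I$ relaxed schedules together with a convex combination of them that is feasible.*

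**Proof.** Fix the modes of a feasible relaxed schedule. Constraints (1)–(3) and the corresponding sign restrictions put integer bounds on sums of variables. The index sets of these sums form two laminar families. One consists of the single variables and the time intervals, and the other consists of the time prefixes of each device. The incidence matrix of a union of two laminar families is totally unimodular [13]. Hence, an integral feasible relaxed schedule exists.

The integral relaxed schedules are the source-sink paths of the following acyclic graph. We go through the pairs $(t,i)$ in lexicographic order, and each arc chooses an integer $s_{i,t}$. A node records the current pair, the states of charge and modes of the devices in $J$, the number of switches so far, and the sum of the flows already chosen in the current interval. Arcs that violate Definition 4 are omitted. For fixed $r$, the size of this graph is polynomial in $I$, $T$ and $\Delta$.

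The final states of charge are affine functions of the arc incidence vector of a path. An LP therefore finds a unit source-sink flow for which these functions satisfy (3) for all devices outside $J$. We decompose this flow into polynomially many paths. Passing to a basic solution for the path weights preserves the averaged final states outside $J$ and leaves at most $I-|J|+1\le I$ paths. □

The convex combination itself may switch in every interval, since it mixes charging and discharging schedules. The next lemma lets the schedules take turns instead. Its halving step follows Alon and Graur [9]. The additional point is that a few linear equations keep the states of charge feasible at all times.

**Lemma 6.** *Given a feasible convex combination $\bar s=\sum_{j=1}^m\alpha_js^j$ of $m\le I$ relaxed schedules, we can find in polynomial time a feasible schedule with at most $7r^2IK\lceil\log_2T\rceil$ switches, none of them outside $J$.*

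**Proof.** Start a new *period* at every interval in which one of the schedules $s^j$ has a switch. There are at most $mK+1\le2IK$ periods. We consider schedules of the form

$$s_{i,t}=\sum_j\alpha_{j,t}s^j_{i,t},\qquad\alpha_{j,t}\ge0,\qquad\sum_j\alpha_{j,t}=1.$$

They satisfy (1) and (2), and no device outside $J$ switches. We require the following quantities to have the same values as for the constant weights $\alpha_{j,t}=\alpha_j$:

- for each $i\notin J$, the total $\sum_t s_{i,t}$;
- for each $i\in J$ and each period, the two sums $E^{\pm}=\sum_t\sum_j\alpha_{j,t}\max\{0,\pm s^j_{i,t}\}$, with $t$ ranging over the period.

These are $d\le I+4rIK\le5rIK$ linear equations in the weights.

Any solution gives a feasible schedule. A device outside $J$ has a monotone state of charge with the same final value as in $\bar s$. A device $i\in J$ starts each period with the same state of charge $x=\sum_j\alpha_jx^j$ as in $\bar s$, where $x^j$ is its state of charge in $s^j$ at that moment. Within the period, the device moves in only one direction in $s^j$. It thus charges at most $C_i-x^j$ and discharges at most $x^j$ there. Averaging gives $E^+\le C_i-x$ and $E^-\le x$. So its state of charge in $s$ stays in $[x-E^-,x+E^+]\subseteq[0,C_i]$.

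We maintain a solution and a partition of the horizon into *ranges* of consecutive intervals, with constant weights on each range. A range is *pure* if one of its weights is $1$, and *mixed* otherwise. We start with a single range and the weights $\alpha_j$. The following step is repeated $\lceil\log_2T\rceil$ times. First, split every mixed range of length at least two as evenly as possible. Then, keep the pure ranges fixed and move the weights of the other ranges to a vertex of the polytope given by nonnegativity, the sum conditions, and the $d$ equations.

If $b$ ranges take part in this step, the vertex has at most $b+d$ positive weights. Every range has at least one positive weight, so at most $d$ ranges remain mixed. Each step therefore adds at most $d$ ranges. After the last step, every mixed range is a single interval.

The ranges and periods together cut the horizon into at most $2IK+d\lceil\log_2T\rceil$ pieces. Each piece is a single interval, or it follows one schedule $s^j$ within one period. So each device in $J$ switches at most once per piece, and the bound follows. □

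### 4.2. Algorithm for Few Switching Devices

Trying all choices of $J$ and $K$ leads to Algorithm 1.

**Algorithm 1** Approximation with at most $r$ switching devices.

```
1: Input: An instance of minCC with integer data.
2: If a feasible schedule without switches exists (an LP), return it.
3: for all J with 1 ≤ |J| ≤ r and all K = 1, ..., rT do
4:     Solve the flow LP of Lemma 5.
5:     if it is feasible then
6:         Extract at most I relaxed schedules and apply Lemma 6.
7:     end if
8: end for
9: Output: The schedule with the fewest switches found.
```

**Theorem 7.** *Fix $r\ge1$. For instances with integer data of absolute value at most $\Delta$ and with $OPT_r<\infty$, Algorithm 1 runs in time polynomial in $I$, $T$ and $\Delta$. It returns a feasible schedule with at most $r$ switching devices and at most $7r^2I\lceil\log_2T\rceil\cdot OPT_r$ switches.*

**Proof.** If $OPT_r=0$, Line 2 returns an optimal schedule. Otherwise, one of the polynomially many iterations has $K=OPT_r$, with $J$ the set of switching devices of a schedule that attains this value. Lemmas 5 and 6 give the bound for that iteration. □

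### 4.3. Algorithm for Arbitrary Instances

We now allow any feasible instance with rational data. By (3), replacing $P_i$ with $\min\{P_i,C_i\}$ does not change the feasible schedules. After removing devices of power zero, we may thus assume $0<P_i\le C_i$.

Call an entry $s_{i,t}$ *reversed* if it is nonzero and its direction is opposite to the initial mode of device $i$. A device leaves its initial mode only at a reversed entry. So the number of switches is at most twice the number of reversed entries. The *weight* of a schedule is the sum of $|s_{i,t}|/P_i$ over its reversed entries.

**Lemma 8.** *In polynomial time, we can find a feasible schedule of weight at most $T\cdot OPT$ in which at most $OPT+T$ devices have reversed entries.*

**Proof.** Let $Q_i$ be the polytope of profiles $s_i=(s_{i,1},\dots,s_{i,T})$ that satisfy (2) and (3). Let $Q_i^0\subseteq Q_i$ consist of those without reversed entries. We minimize $\sum_i y_i$ subject to (1) and

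$$s_i\in(1-y_i)Q_i^0+y_iQ_i,\qquad0\le y_i\le1.$$

This is an LP, since $s_i$ can be written as a sum of two vectors that satisfy the scaled inequalities of the two polytopes. Its value is at most $OPT$, as we may take an optimal schedule and put $y_i=1$ exactly for its switching devices.

Write an optimal solution as $s_i=(1-y_i)a_i+y_ib_i$ with $a_i\in Q_i^0$ and $b_i\in Q_i$. Keep all $a_i$ and $b_i$ fixed, and move $y$ to an optimal vertex of the polytope given by $y\in[0,1]^I$ and (1). At most $T$ coordinates of this vertex are fractional, so at most $OPT+T$ are positive. Every reversed entry of device $i$ has absolute value at most $y_iP_i$, which gives both claims. □

**Lemma 9.** *Suppose that a feasible schedule has weight $w$ and that all its reversed entries belong to the devices in a set $J$. In polynomial time, we can find a feasible schedule with at most $3w+2T+3|J|$ reversed entries.*

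**Proof.** Consider the feasible schedules in which the reversed entries of the given schedule are reversed or zero, and no other entry is reversed. They form a polytope on which the weight is linear. Take a vertex $s$ of minimal weight. At most $w$ of its reversed entries use full power. It remains to count the reversed entries that are *partial*, meaning $0<|s_{i,t}|<P_i$.

For each device, cut the horizon into *segments* after every interval at whose end the device is empty or full. Form a bipartite graph on the segments and the time intervals, with an edge for each partial entry. This graph is a forest. Otherwise, we could alternately add and subtract a small amount along a cycle. This preserves the sum over every interval and every segment, and it changes only states of charge that lie strictly between their bounds. Both signs of the change would stay in the polytope, which is impossible at a vertex.

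If $b$ segments have degree at least two and together carry $f$ edges, then $f\le T+b$ and $b\le f/2$. So they carry at most $2T$ partial entries.

Next, consider the segments of degree one that belong to devices in $J$. At most $2|J|$ of them are the first or last segment of their device. Any other such segment starts and ends with the device empty or full. Its sum is not a multiple of $P_i$, so it is not zero. The segment is therefore a passage from empty to full or from full to empty. The passages of a device alternate in direction, and each passage against the initial mode contributes at least $C_i/P_i\ge1$ to the weight. Hence, the devices in $J$ have at most $2w+|J|$ passages.

In total, there are at most $w+2T+2|J|+(2w+|J|)$ reversed entries. □

**Theorem 10.** *For every feasible instance of minCC, a feasible schedule with at most $22T\cdot OPT$ switches can be found in polynomial time.*

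**Proof.** Apply Lemma 8. If the resulting weight is zero, which is the case when $OPT=0$, the schedule has no switches. Otherwise, $OPT\ge1$, and Lemma 9 gives at most

$$2\big(3T\cdot OPT+2T+3(OPT+T)\big)\le22T\cdot OPT$$

switches. □

## 5. Comparison of the Lower and Upper Bounds

For unrestricted ratings given in binary, a simple example shows that the exponent in Theorem 10 cannot be lowered.

**Example 1.** Let $a_1,\dots,a_n$, with $n\ge2$ and sum $2b$, be an instance of the NP-complete partition problem [12]. Take $T=n^k$ and $n$ devices with $P_i=a_i$, $C_i=2Ta_i$, $SoC_{i,0}=Ta_i$ and $X_{i,0}=1$. Put $A_t=B_t=b$ for odd $t$ and $A_t=B_t=-b$ for even $t$. The flows $\pm a_i/2$ are feasible.

If a partition exists, one half of it charges in the odd intervals and the other half discharges in the even intervals. This takes at most $n$ switches. Conversely, suppose that no device switches between two consecutive intervals. Then, the charging devices and the discharging devices each have total power at least $b$, so they form a partition. Without a partition, at least $T-1$ switches are therefore needed.

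This example relies on large numbers, since partition can be solved in pseudo-polynomial time. Theorems 2 and 3 use only small integers and two types of ratings. We summarize the consequences.

**Corollary 11.** *Assume P ≠ NP, and fix $0<\varepsilon<1/2$ and $r\ge1$.*

*(a) For integer data given in unary, a feasible schedule with $O(I\log T)\cdot OPT_r$ switches can be found in polynomial time. Neither $I^{1-\varepsilon}\cdot OPT_r$ nor $T^{1/2-\varepsilon}\cdot OPT_r$ can be guaranteed in polynomial time, even on the instances of Theorem 2 and even if the output may switch any number of devices. On the instances of Theorem 3, the same holds for $(I+T)^{1/2-\varepsilon}\cdot OPT_r$. These lower bounds also hold with $OPT$ in place of $OPT_r$.*

*(b) For data given in binary, $22T\cdot OPT$ switches can be guaranteed in polynomial time, but $T^{1-\varepsilon}\cdot OPT$ cannot.*

**Proof.** The upper bounds are Theorems 7 and 10. For (a), apply Theorem 2 with $\varepsilon/3$. An infeasible instance belongs to the second case and is recognized by an LP. In the first case, $OPT\le OPT_r\le I^{\varepsilon/3}$. An algorithm with factor $I^{1-\varepsilon}$ then returns fewer than $I^{1-\varepsilon/3}$ switches, and so it distinguishes the two cases. The bound in terms of $T$ follows from $T\le I^2$. Theorem 3 is used in the same way. For (b), take $k>2/\varepsilon$ in Example 1, so that $nT^{1-\varepsilon}<T/n\le T-1$. □

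## 6. Conclusions and Discussion

The single-device algorithm of [1] has no efficient extension to general fleets with a constant or polylogarithmic guarantee, unless P = NP. The factor $I^{1-\varepsilon}$ is already out of reach when the initial states of charge differ and one device has one percent less power than the others. Neither small integer data nor a total shortfall of $I^{1-\varepsilon}$ units removes the difficulty. For fixed $r$ and unary data, the exponent of $I$ is exact when the comparison is with schedules that switch at most $r$ devices. For arbitrary binary data, the exact exponent of $T$ is one.

Three questions remain open here. First, our reductions need two types of ratings and different initial states of charge, so they give no gap for fleets in which all ratings are equal. Second, Theorem 7 compares with $OPT_r$, and we have not shown an $O(I\log T)$ guarantee relative to $OPT$. Third, for unary data, our results only place the best exponent of $T$ between $1/2$ and $1$. The square root arises because each switch can falsify the counters by a constant amount. To force $M$ switches, our construction therefore needs $M$ copies that each last for a time proportional to $M$.

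## Abbreviations

LP: Linear program
SoC: State of charge
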